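# The Price of Refetching: Exact Bit Rates for Avoiding Gradient Flips on Random High-Dimensional Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizing a training sample can move it to the wrong side of the hinge and flip its gradient. The ZipML framework prevents this by refetching doubtful samples, and leaves open how often its $\ell_1$ test must do so. We ask: *how many bits does it take, by any method, to rule out a flip?* We answer this as $n\to\infty$ for a sample and a model in $\mathbb R^n$ that are independent and have i.i.d. sub-Gaussian coordinates. The sample's coordinates have a bounded density, and the model's are symmetric.

If the computing device sends back at most $\sqrt n$ bits, the optimal expected cost of never flipping is $\frac12\log_2 n+c+o(1)$ bits per coordinate, with $c$ explicit. At any fixed precision, every such scheme therefore refetches almost all samples. With entropy coding, the $\ell_1$ test is within $2.45$ bits per coordinate of the best such scheme at every fixed refetch rate.

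When the model's coordinates also have a bounded density, we determine the optimum over all interactive protocols to within $o(1)$, for every flip probability $\delta\to0$. Its leading term is $\frac12\log_2\min\{n,\ln(1/\delta)\}$. At $\delta=0$, interaction lowers the constant if and only if the model is not Gaussian.

## 1 Introduction

Low precision is attractive because moving samples often costs more than computing with them. For the hinge loss it carries a particular risk. The gradient depends on which side of a hyperplane the sample lies on, and rounding can change that side.

Zhang et al. [1] call this a *flipped* gradient and give two remedies in their ZipML framework. One detects danger with a random projection and fails with small probability. The other, *$\ell_1$-refetching*, bounds the rounding error in the worst case and requests the exact sample whenever the bound is inconclusive. They report a few percent of refetches at 8 bits. They also state that they could not bound the refetch rate under any reasonable generative model.

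This leaves a broader question: *could another quantizer, test or protocol prevent flips with far fewer bits?* For the random inputs defined below, we show that:

- (a) with little feedback from the device, the optimal cost is $\frac12\log n$ bits per coordinate plus an explicit constant;
- (b) entropy-coded $\ell_1$-refetching is within an additive constant of optimal among such schemes;
- (c) when the model has a density, unlimited interaction improves only the constant, while tolerating rare flips improves the leading term.

### 1.1 Summary of Technical Contributions

A store holds a sample $a\in\mathbb R^n$, with the label absorbed into it. A device holds a model $x\in\mathbb R^n$. For a fixed $t\in\mathbb R$, the device must find the sign of
$$Y=\frac{\langle a,x\rangle}{\sqrt n}-t .$$
For $t>0$ this decides the hinge-loss gradient of the sample $a/\sqrt n$ at the model $x/t$, whose margin is of order one. The case $t=0$ is a perceptron or a ReLU gate. Throughout we assume:

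**(A)** The vectors $a$ and $x$ are independent. Each has i.i.d. sub-Gaussian coordinates of mean 0 and variance 1, with a law that does not depend on $n$. The law of $a_1$ has a bounded density, and the law of $x_1$ is symmetric.

Below, **(–)** marks an impossibility and **(+)** a guarantee.

**(–) Passive Stores.** Theorem 1 gives the optimal flip-free rate to within $o(1)$ when the device sends few bits. Its lower bound holds on almost every input, so it also bounds the refetch rate of every such scheme.

**(+) The $\ell_1$ Test.** Corollary 1 computes the refetch rate left open in [1], under (A), and compares it with that bound.

**(+) Interaction and Rare Flips.** Theorem 2 gives the optimal rate over all protocols when $x_1$ also has a bounded density. It covers every vanishing flip probability, including zero.

Proofs are in the supplemental materials.

## 2 Flip-Free Reading from a Passive Store

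**Problem Setting.** The store and the device run a measurable public-coin protocol that stops almost surely. Its last bit is the answer. The *cost* is the number of bits sent in both directions, and the *rate* is $\mathbb E[\text{cost}]/n$. The *flip probability* is the probability of a wrong answer, over inputs and coins. A protocol is *flip-free* if this probability is zero.

A protocol is *passive* if the device sends at most $\sqrt n$ bits in expectation. This allows the device to request a precision. It also allows it to read $O(n\log n)$ bits of a stored encoding in order and stop when satisfied, since one acknowledgement per $n^{3/4}$ bits is enough.

We write $\log$ for $\log_2$, and $h_a,h_x$ for the differential entropies of $a_1,x_1$ in bits. Let $G$ be standard normal and $L_t=\mathbb E\log|G-t|$. With $Q$ the quantile function of $x_1$, define
$$S(u)=\int_u^1Q(v)\,dv,\qquad \Lambda=\int_0^1\log S(u)\,du .$$
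The function $S$ is concave, symmetric about $1/2$, and zero at $0$ and $1$. Hence
$$\mathbb E|x_1|\,\min\{u,1-u\}\le S(u)\le \tfrac12\,\mathbb E|x_1| .\tag{1}$$

### 2.1 The Optimal Rate

**Theorem 1.** *Under (A), the least rate of a flip-free passive protocol is*
$$\tfrac12\log n+h_a+\Lambda-L_t+o(1).$$
*Moreover, every such protocol satisfies, with probability $1-O(n^{-1/4})$,*
$$\frac{\text{cost}}n\ \ge\ h_a+\Lambda+\log\frac{\sqrt n}{|Y|+n^{-1/8}}-o(1).\tag{2}$$

For Gaussian inputs and $t=0$, the rate is $\frac12\log n+0.916\ldots+o(1)$.

To be certain of its answer, the device must confine the sample to a cell that is narrow in the direction $x$. The next lemma says how large such a cell can be. Write $|K|$ for volume and $\varphi_K(x)=\sup_{v\in K}\langle v,x\rangle$.

**Lemma 1.** *Every compact convex $K\subset\mathbb R^n$ satisfies $\mathbb E\,\varphi_K(x)\ge n\,2^{\Lambda}|K|^{1/n}$.*

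A protocol needs its cell to be narrow only for some models, and only on one side of the true sample. Appendix B shows that this weaker requirement saves just $o(n)$ bits.

### 2.2 How Often Must One Refetch?

In $\ell_1$-refetching, the store rounds $a$ stochastically to $\bar a\in\Delta\mathbb Z^n$. The device refetches if $|\langle\bar a,x\rangle-t\sqrt n|\le\Delta\|x\|_1$. We consider the version in which $\bar a$ is entropy-coded.

**Corollary 1.** *Assume (A).*

1. *Consider a flip-free passive protocol that exchanges at most $bn$ bits and then either answers or refetches the exact sample. It refetches with probability at least*
$$\Pr\big(|G-t|\le 2^{\,h_a+\Lambda-b}\sqrt n\big)-o(1).$$
2. *Fix $y>0$ and let $\Delta=y/(\sqrt n\,\mathbb E|x_1|)$. Then $\ell_1$-refetching can be run with $b=h_a+\log(\sqrt n\,\mathbb E|x_1|/y)+o(1)$, and it refetches with probability $\Pr(|G-t|\le y)+o(1)$.*

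*At equal refetch probability, the two values of $b$ differ by $\log\mathbb E|x_1|-\Lambda+o(1)$. This constant lies between $1$ and $1+\log e<2.45$.*

In particular, if $b$ is fixed, the refetch probability tends to one. Rounding to the nearest grid point halves the error bound and saves one bit of the difference.

## 3 Interaction and Rare Flips

We now let the device send as much as it likes, and allow a small probability of error.

**Theorem 2.** *Assume (A) and that $x_1$ has a bounded density. Let $\delta=\delta_n\ge0$ tend to zero, and put $\rho=\sqrt{1-\delta^{2/n}}$ and $m=\min\{n,\ln(1/\delta)\}$. The least rate of a protocol with flip probability at most $\delta$ is*
$$\log(\sqrt n\,\rho)+h_a+h_x-\log(2\pi e)-L_t+o(1).$$
*Moreover, every such protocol satisfies, with probability $1-O(m^{-1/2})$,*
$$\frac{\text{cost}}n\ \ge\ h_a+h_x-\log(2\pi e)+\log\frac{\sqrt n\,\rho}{|Y|+m^{-1/8}}-o(1).\tag{3}$$

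Since $0.86\,m\le n\rho^2\le2m$, the rate is $\frac12\log m+O(1)$. It grows like $\frac12\log\ln(1/\delta)$ until $\delta$ is exponentially small in $n$, and then it saturates.

The lower bound rests on an inequality for pairs of sets on which the inner product rarely falls far below a threshold. Let $\mathbb B$ be the unit ball and $\rho(k)=\sqrt{1-e^{-2k/n}}$.

**Proposition 1.** *Let $n\ge2$, and let $A,B\subset\mathbb R^n$ be bounded measurable sets of positive volume. Let $Z=\langle a,x\rangle-\theta$, with $(a,x)$ uniform on $A\times B$. Suppose $k,w>0$ and $0<\varepsilon\le1/5$ satisfy $\mathbb EZ_+\le w$ and $\mathbb EZ_-\le\varepsilon^4e^{-k}w$. Then*
$$|A|\,|B|\le\frac2\varepsilon\,|\mathbb B|^2\left(\frac{w}{(1-\varepsilon)^4\rho(k)}\right)^{n}.$$

Comparing the two theorems tells us when it pays to send information about the model.

**Corollary 2.** *Assume (A) and that $x_1$ has a bounded density. Interaction lowers the optimal flip-free rate by $\Lambda+\log(2\pi e)-h_x+o(1)$. This constant is zero if $x_1$ is Gaussian and positive otherwise.*

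| Law of $x_1$ | $\Lambda$ | Excess in Corollary 1 | Gain from interaction |
|---|---|---|---|
| Gaussian | $-\frac12\log(2\pi e)$ | 1.72 | 0 |
| Uniform | $\log(\sqrt3/e^2)$ | 1.89 | $\log(\pi/e)\approx0.21$ |
| $\pm1$ | $-\log(2e)$ | 2.44 | $\frac12\log n+O(1)$ |

The last row lies outside Theorem 2. There the device can simply send its $n$-bit model, while a passive store still obeys Theorem 1.

## 4 Related Work

**Refetching.** The problem and the $\ell_1$ test come from [1]. Filtering on quantized vectors and then refining is older; see the VA-file [2]. The projection-based detector of [1] has a cost proportional to the squared norm of the model, which is of order $n$ in our scaling.

**Communication Lower Bounds.** The closest result we know is the $\Omega(n)$ bound of Chakrabarti and Regev for Gap-Hamming [3], which also holds for uniform inputs. Hadar et al. [4] give an information-theoretic proof and the sharp constant for estimating a correlation. These bounds amount to a constant number of bits per coordinate. Ours grow without bound and are exact in the constant term.

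Alon and Klartag [5] and Ordentlich and Polyanskiy [6] study non-interactive approximation of inner products. Balasubramanian et al. [7] study estimation with query-dependent reads under fixed budgets. Blanc et al. [8] bound the complexity of the inner-product threshold in an algebraic communication model. We count the expected number of bits needed for the sign, with no promised gap.

**Borrowed Tools.** Lemma 1 is an Urysohn-type inequality. Its entropy–correlation trade-off and its extremal law belong to the theory of moment measures [9, 10]. Lemma 4 concerns the Ulam floating body [11] and is a limiting case of an inequality of Paouris and Pivovarov [12]. Lemma 5 is a known form of the Santaló inequality; see [13]. We include proofs of all three.

The Gaussian decomposition in Appendix C.2 is the Hubbard–Stratonovich identity. Rothvoss [14] uses Gaussian rectangles for a related purpose. Our protocols communicate by rejection sampling, as in [15].

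## 5 Discussion

Under (A), there is little room to improve $\ell_1$-refetching while keeping its guarantee and its passive store. Better cells save fewer than $2.45$ bits per coordinate. The growing term $\frac12\log n$ is the cost of certainty, and Theorem 2 shows how much of it is recovered by accepting rare flips.

The results concern one decision, with a model independent of the sample. They are not lower bounds for SVM training, because SGD can tolerate flips and a store that retains the model can amortize its cost over many samples. They are also asymptotic, and our optimal protocols are not computationally efficient. We do not determine the optimal passive rate for $\delta>0$.

# Supplemental Materials

## A Preliminaries

Constants may depend on $t$ and on the two coordinate laws, but not on the protocol. Put $\theta=t\sqrt n$ and $Z=\langle a,x\rangle-\theta=\sqrt n\,Y$.

**The Inputs.** We have $\mathbb EY^2=1+t^2$, and $Y\to G-t$ in distribution. Also $\|x\|^2\in[n/2,2n]$ with probability $1-O(1/n)$. For a unit vector $v$, the density of $\langle a,v\rangle$ is at most $\sqrt2$ times the supremum of the density of $a_1$ [16]. Therefore, given any $x\ne0$, the variable $Z/\|x\|$ has density $O(1)$.

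Call $a$ *typical* if $\|a\|^2\le2n$ and the density at $a$ is at most $2^{-nh_a+n^{3/4}}$. The logarithm of a bounded density with finite variance itself has finite variance. By Chebyshev's inequality, $a$ is typical with probability $1-O(n^{-1/2})$. We define typical $x$ in the same way when $x_1$ has a bounded density.

**Leaves.** With the coins fixed, the inputs that produce a given transcript form a rectangle $A\times B$, called a leaf. Transcripts are prefix-free, so $\sum_{\text{leaves}}2^{-\text{cost}}\le1$.

**From (2) and (3) to Rates.** Take $m=n$ in the case of (2). Each right-hand side is at most $O(\log m)$, and each inequality fails with probability $o(1/\log m)$. Since costs are nonnegative, the rate is at least the expectation of the right-hand side, minus $o(1)$.

For fixed $c>0$, we have $\mathbb E\log(|Y|+c)\to\mathbb E\log(|G-t|+c)$. Letting $c\downarrow0$ gives $\limsup\mathbb E\log(|Y|+m^{-1/8})\le L_t$. So the lower bounds on the rates follow from (2) and (3).

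**Lemma 2.** *Let $U$ be the first coordinate of a uniform point of $\mathbb B$, with $n\ge2$. For $k>0$ and $0<\varepsilon\le1/5$,*
$$\Pr(|U|>\rho(k))\le e^{-k},\qquad \Pr\big(U\ge(1-\varepsilon)\rho(k)\big)\ge\varepsilon e^{-k}.$$

*Proof.* The first two coordinates have polar form $(R,\phi)$, where $\phi$ is uniform and independent of $R$, and $\Pr(R>r)=(1-r^2)^{n/2}$. Thus $\Pr(R>\rho(k))=e^{-k}$. Now use $U=R\cos\phi$ and $\Pr(\cos\phi\ge1-\varepsilon)\ge\sqrt{2\varepsilon}/\pi\ge\varepsilon$. ∎

We set $\rho(\infty)=1$. Since $\rho(k)^2$ is concave, $\rho(k')\ge\rho(k)\sqrt{k'/k}$ for $k'\le k$.

## B The Lower Bound for Passive Stores

**Proof of Lemma 1.** Assume $|K|>0$, since otherwise the claim follows from $\mathbb Ex=0$. Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and put $x_i=Q(U_i)$.

Build a uniform point $\xi$ of $K$ by setting $\xi_i=q_i(U_i)$, where $q_i$ is the quantile function of $\xi_i$ given $\xi_{<i}$. These conditional laws are log-concave and bounded, so $q_i$ is absolutely continuous. Integration by parts and Jensen's inequality give
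$$\int_0^1q_iQ=\int_0^1q_i'S\ \ge\ 2^{\,\Lambda+\int_0^1\log q_i'} .$$
The integral $\int\log q_i'$ is the entropy of the conditional law. By the chain rule, the expectations of these entropies sum to $\log|K|$. Applying Jensen's inequality again,
$$\mathbb E\varphi_K(x)\ge\sum_i\mathbb E\,\xi_ix_i\ge n\,2^\Lambda|K|^{1/n}.\qquad∎$$

This proof does not use the variance of $x_1$. Let $x'$ be $x$ conditioned on $\|x\|_\infty\le\log n$, an event of probability $1-O(1/n)$. The coordinates of $x'$ are i.i.d. and symmetric. Their constant $\Lambda$ converges to that of $x_1$, by (1) and dominated convergence.

For a closed convex set $K$, call $a\in K$ *$w$-narrow* if $\|a\|^2\le 2n$ and
$$\Pr\big(\varphi_{K-a}(x')\le w\big)\ge e^{-2n^{3/4}}.$$

**Lemma 3.** *Uniformly in $K$ and $w\ge1$, the set $N$ of $w$-narrow points satisfies $|N|^{1/n}\le(1+o(1))\,2^{-\Lambda}w/n$.*

*Proof.* Let $R=wn^{-7/16}$. For $a\in N$, put $K_a=(K-a)\cap R\,\mathbb B$.

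*Local volume.* The function $F=\varphi_{K_a}$ is convex, $R$-Lipschitz, and at most $\varphi_{K-a}$. Talagrand's concentration inequality [17] gives
$$\Pr\big(|F(x')-\mathbb EF(x')|\ge s\big)\le C\exp\big(-cs^2/(R\log n)^2\big).$$
Since $a$ is narrow,
$$\mathbb EF(x')\le w+O(Rn^{3/8}\log n)=(1+o(1))w .$$
By Lemma 1, $|K_a|^{1/n}\le(1+o(1))2^{-\Lambda}w/n$.

*Local covering.* Let $\sigma$ be a vector of random signs and $g$ a standard Gaussian vector. Jensen's inequality gives $\mathbb EF(x')\ge\mathbb E|x_1'|\;\mathbb EF(\sigma)$. The contraction principle gives $\mathbb EF(g)\le\mathbb E\|g\|_\infty\,\mathbb EF(\sigma)$. Hence $\mathbb EF(g)=O(w\sqrt{\log n})$.

Sudakov's inequality [17] says that $\exp(C(\mathbb EF(g)/r)^2)$ balls of radius $r$ cover $K_a$. So $K_a$ is covered by $M=\exp(O(n^{7/8}\log n))$ balls of radius $R/4$.

*Global covering.* For $r\ge R$, convexity gives $(K-a)\cap r\mathbb B\subset(r/R)K_a$. Thus $N\cap(a+r\mathbb B)$ is covered by $M$ balls of radius $r/4$, and hence by $M$ balls of radius $r/2$ centered in $N$.

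Start from a radius $2^JR\ge2\sqrt{2n}$, with $J=O(\log n)$, and apply this $J$ times. Then $N$ is covered by $M^J=e^{o(n)}$ balls of radius $R$ centered in $N$. Each of them meets $K$ in a translate of some $K_a$. ∎

**Proof of (2).** Discard the events that $a$ is atypical, that $\|x\|_\infty>\log n$, that $|Z|>n^{11/8}$, or that the device sends more than $n^{3/4}$ bits. Their total probability is $O(n^{-1/4})$. This remains true if the device sends $O(\sqrt n)$ bits in expectation.

Fix the coins. To each leaf $A\times B$ of positive probability, attach the closed convex hull $K$ of the support of the law of $a$ restricted to $A$. Because the protocol is flip-free, almost every $(a,x)$ in the leaf has $a\in K$, with all of $K$ on the announced side of $\{v:\langle v,x\rangle=\theta\}$. If also $|Z|\le w$, it follows that
$$\varphi_{K-a}(\pm x)\le w,\tag{4}$$
where the sign is determined by the leaf.

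Fix $w\in\{jn^{3/8}:1\le j\le n\}$, and consider two cases.

*The point $a$ is not $w$-narrow for its leaf.* A given $a$ belongs to at most $2^{n^{3/4}}$ leaves in which the device sends at most $n^{3/4}$ bits. By independence and the symmetry of $x$, this case occurs together with (4) with probability at most $2^{n^{3/4}}e^{-2n^{3/4}}$.

*The point $a$ is $w$-narrow for its leaf.* At most $2^T$ leaves have cost at most $T$. By Lemma 3 and typicality, this case occurs in such a leaf with probability at most
$$2^{T}\cdot2^{-nh_a+n^{3/4}}\cdot\big((1+o(1))\,2^{-\Lambda}w/n\big)^n .$$
This is at most $2^{-\sqrt n}$ when $T=n\big(h_a+\Lambda+\log(n/w)-\eta_n\big)$, for a suitable $\eta_n\to0$.

Take a union bound over the $n$ values of $w$. The smallest value with $w\ge|Z|$ is at most $\sqrt n\,(|Y|+n^{-1/8})$, which gives (2). ∎

## C The Lower Bound for Interactive Protocols

### C.1 Proof of Proposition 1

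For a bounded set $A$ of positive volume and $0<\alpha<1$, define the compact convex set
$$M_\alpha(A)=\Big\{\frac1{\alpha|A|}\int_Az\,\chi(z)\,dz\ :\ 0\le\chi\le1,\ \int_A\chi=\alpha|A|\Big\}.$$

**Lemma 4.** *If $q>0$ and $\Pr(U\ge q)\ge\alpha$, with $U$ as in Lemma 2, then $|M_\alpha(A)|\ge q^n|A|$.*

*Proof.* If $A$ is a centered ball of radius $r$, then $M_\alpha(A)$ is a centered ball of radius at least $qr$. It remains to reduce to this case.

Let $A^s$ be a Steiner symmetral of $A$, taken in the last coordinate, and let $(p',p_n)\in M_\alpha(A^s)$ have weight $\chi$. Suppose that a fiber has length $\ell$ and carries $\chi$-mass $\mu$. Its contribution to the last moment is at most $\mu(\ell-\mu)/2$ in absolute value.

In the corresponding fiber of $A$, the top and bottom portions of length $\mu$ have first moments that differ by at least $\mu(\ell-\mu)$. Taking all the top portions, or all the bottom portions, gives two points of $M_\alpha(A)$ over $p'$ at distance at least $2|p_n|$. Hence $M_\alpha(A^s)\subset M_\alpha(A)^s$, so symmetrization does not increase $|M_\alpha|$.

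Some sequence of symmetrizations of $A$ converges in measure to a centered ball [18], and it stays inside a fixed ball $r\mathbb B$. For sets $A',A''\subset r\mathbb B$ of equal volume, weight can be moved from $A'\setminus A''$ to $A''\setminus A'$. So their bodies $M_\alpha$ are within Hausdorff distance $2r|A'\setminus A''|/(\alpha|A'|)$. The inequality therefore passes to the limit. ∎

**Lemma 5.** *Let $M$ be a convex body, and let $D$ be a bounded set of positive volume with barycenter $0$. If $\langle p,y\rangle\le w$ for all $p\in M$ and $y\in D$, where $w>0$, then $|M||D|\le w^n|\mathbb B|^2$.*

*Proof.* Rescale so that $w=1$. By the Blaschke–Santaló inequality [19], some interior point $s$ of $M$ satisfies $|M|\,|(M-s)^\circ|\le|\mathbb B|^2$.

On $D$ we have $\langle s,y\rangle<1$. The map $y\mapsto y/(1-\langle s,y\rangle)$ sends $D$ injectively into $(M-s)^\circ$, with Jacobian $(1-\langle s,y\rangle)^{-(n+1)}$. By Jensen's inequality, the image has volume at least $|D|$. ∎

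**Proof of Proposition 1.** Let $B'$ be the set of $x\in B$ with $\mathbb E_aZ_-\le\varepsilon^3e^{-k}w$. By Markov's inequality, $|B'|\ge(1-\varepsilon)|B|$. Let $x_0$ be the barycenter of $B'$.

The function $\langle a,x_0\rangle-\theta$ is the average of $Z$ over $B'$. So its positive part has mean at most $w/(1-\varepsilon)$ on $A$. Consequently
$$A'=\{a\in A:\langle a,x_0\rangle-\theta\le w/(1-\varepsilon)^2\}$$
satisfies $|A'|\ge\varepsilon|A|$.

Put $\alpha=\varepsilon e^{-k}$ and $M=M_\alpha(A')$. For $p\in M$ and $x\in B'$,
$$\langle p,x\rangle-\theta\ \ge\ -\frac{\mathbb E_{a\in A'}Z_-}{\alpha}\ \ge\ -\varepsilon w .$$
Also $\langle p,x_0\rangle-\theta\le w/(1-\varepsilon)^2$. Subtracting gives $\langle p,x_0-x\rangle\le w/(1-\varepsilon)^3$.

Lemmas 2 and 4 give $|M|\ge((1-\varepsilon)\rho(k))^n|A'|$. Lemma 5, applied with $D=x_0-B'$, completes the proof. ∎

### C.2 Proof of (3)

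Proposition 1 controls a leaf through its *mean* margin, whereas (3) involves the margin of the actual input. We bridge the two by tilting the leaf toward its small margins and splitting the tilted law into large rectangles.

If $\delta=0$, replace it by $e^{-n^2}$; this changes (3) by $o(1)$. Put $k=\ln(1/\delta)$ and $\beta=m^{1/4}$, so that $\beta^3\le k/\beta$. We call a quantity *negligible* if it is at most $e^{-k(1-O(1/\beta))}$. Multiplying by $e^{O(\beta^3)}$, and in particular by a power of $m$, preserves this property.

**Step 1: Good Leaves.** Let $\mathcal T$ be the event that both inputs are typical. Given a typical $x$, the variable $Y$ is sub-Gaussian with a constant parameter. By Hölder's inequality,
$$\mathbb E\big[e^{2\beta|Y|};\ \text{flip},\ \mathcal T\big]\le\delta^{1-1/\beta}\,\mathbb E\big[e^{2\beta^2|Y|};\mathcal T\big]^{1/\beta}\le\delta^{1-1/\beta}e^{O(\beta^3)},$$
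which is negligible.

Intersect each leaf with $\mathcal T$. Write $L$ for the resulting rectangle and $\mu(L)$ for its probability given the coins. Let $y_L$ be the least $y$ with $\Pr(|Y|\le y\mid L)\ge1/m$. With probability $1-O(m^{-1/2})$, the event $\mathcal T$ holds and:

- (i) $\mu(L)\ge2^{-\text{cost}}/m$, because transcripts are prefix-free;
- (ii) $\mathbb E[e^{2\beta|Y|}\mathbf 1_{\text{flip}}\mid L]$ is negligible, by Markov's inequality;
- (iii) $y_L\le|Y|\le\sqrt m$.

Fix a leaf satisfying (i), (ii) and $y_L\le\sqrt m$. We may assume that it announces $Y\ge0$; otherwise replace $(a,t)$ by $(-a,-t)$. Given $L$, the inputs are independent and lie in $\sqrt{2n}\,\mathbb B$. Their densities satisfy $f_1\le F_1$ and $f_2\le F_2$, where
$$F_1F_2=2^{-n(h_a+h_x)+2n^{3/4}}/\mu(L).\tag{5}$$

**Step 2: Tilting.** Reweight the law on $L$ by $e^{-\beta Y}/\Xi$, and write $\widetilde{\mathbb E}$ for the new expectation. The normalizer satisfies $\Xi\ge e^{-\beta y_L}/m$.

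Since $\widetilde{\mathbb E}e^{\beta Y}=1/\Xi$, Jensen's inequality gives $\widetilde{\mathbb E}Y\le y_L+(\ln m)/\beta$. On this leaf $Y<0$ is a flip, so (ii) and $\beta y_L\le\beta^3$ show that $\widetilde{\mathbb E}Y_-$ is negligible. For large $m$, therefore,
$$\widetilde{\mathbb E}Y_+\le y_L+m^{-1/8}.$$

**Step 3: Splitting into Rectangles.** Let $\lambda=\beta/\sqrt n$ and $D=2n\lambda$, so that $m^{3/4}\le D\le2n^{3/4}$. For $g\in\mathbb R^n$, put
$$f_1^g(a)=f_1(a)\,e^{\sqrt\lambda\langle g,a\rangle-\lambda\|a\|^2/2},\qquad f_2^g(x)=f_2(x)\,e^{-\sqrt\lambda\langle g,x\rangle-\lambda\|x\|^2/2}.$$
Averaging $f_1^g(a)f_2^g(x)$ over a standard Gaussian $g$ gives $f_1(a)f_2(x)e^{-\lambda\langle a,x\rangle}$. This equals the tilted density times a constant $\Xi'\ge e^{-D}$.

Consider the joint law of $(g,s_1,s_2,a,x)$ with density
$$\mathbf 1\{0<s_1<f_1^g(a)\}\ \mathbf 1\{0<s_2<f_2^g(x)\}\,/\,\Xi',$$
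taken with respect to Gaussian measure in $g$ and Lebesgue measure in the other variables. Under this law, $(a,x)$ has the tilted distribution. Given $\omega=(g,s_1,s_2)$, the pair $(a,x)$ is uniform on the rectangle
$$R_\omega=\{f_1^g>s_1\}\times\{f_2^g>s_2\},$$
and $\omega$ has density $|R_\omega|/\Xi'$.

Given $(a,x)$, the vector $g$ is $N(\sqrt\lambda(a-x),I)$. So $\ln(f_1^g(a)/f_1(a))$ is normal, with mean at most $3D/2$ and variance at most $D$. It follows that $\Pr(s_1>F_1e^{3D})\le e^{-D}$, and likewise for $s_2$. Hence
$$\Pr\Big(|R_\omega|<\frac{e^{-8D}}{F_1F_2}\Big)\le2e^{-D}+\frac{e^{-8D}}{F_1F_2}\cdot\frac{F_1F_2\,e^{6D}}{\Xi'}\le3e^{-D}.$$

**Step 4: Conclusion.** Let $\varepsilon=1/m$ and $w=\sqrt n\,(y_L+m^{-1/8})/(1-\varepsilon)$. By Markov's inequality, $\widetilde{\mathbb E}[Z_+\mid\omega]\le w$ with probability at least $\varepsilon$. Also $\widetilde{\mathbb E}[Y_-\mid\omega]\le3m\,\widetilde{\mathbb E}Y_-$ with probability at least $1-\varepsilon/3$.

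Since $3e^{-D}\le\varepsilon/3$ for large $m$, some $\omega$ satisfies both bounds and has $|R_\omega|\ge e^{-8D}/(F_1F_2)$. Proposition 1 applies to this rectangle with a parameter $k'=k(1-O(1/\beta))$ in place of $k$.

We have $\rho(k')=(1-o(1))\rho$ and $|\mathbb B|^2\le(2\pi e/n)^n$. Together with (5), this yields
$$\frac1n\log\frac1{\mu(L)}\ge h_a+h_x-\log(2\pi e)+\log\frac{\sqrt n\,\rho}{y_L+m^{-1/8}}-o(1).$$
Properties (i) and (iii) now give (3). ∎

## D The Optimal Protocols

Let $k=\ln(1/\delta)$ and $\Delta=m^{-1/8}$. For Theorem 1, take $k=\infty$ and $m=n$. Both protocols first estimate $|Y|$ and then buy just enough precision to decide its sign.

### D.1 Three Tools

**Rounding.** Let $\bar a_1\in\Delta\mathbb Z$ be any rounding of $a_1$ with error at most $\Delta$. As $\Delta\to0$,
$$H(\bar a_1)\le h_a+\log(1/\Delta)+o(1).\tag{6}$$
Indeed, $H(\bar a_1)+\log\Delta$ is the differential entropy of $\bar a_1$ plus independent uniform noise on $[0,\Delta]$. That sum converges to $a_1$ in $L^2$. Differential entropy is upper semicontinuous under such convergence, because relative entropy to a Gaussian is lower semicontinuous.

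**Sending with a Prescribed Error.** Suppose both parties know a compact set $C$ that contains the sender's vector $v$. Let $K$ be a compact set of positive volume. The public coins list uniform points of $C+K$, and the sender names the first one that lies in $v+K$.

Conditionally on the inputs and the past, the error is uniform on $K$. The index is independent of the error and is geometric with mean $r=|C+K|/|K|$. Encoding it takes $\log r+O(\log\log(4r))$ bits in expectation.

**Enlarging a Cube.** If $C$ is a cube of side $\Delta$ and $K\subset\sigma\sqrt n\,\mathbb B$, then
$$|C+K|^{1/n}\le\Delta\exp\big(3(\sigma/\Delta)^{2/3}\big).\tag{7}$$
To see this, bound $|C+K|$ by
$$e^{s\sigma^2n}\int e^{-s\,\mathrm{dist}(z,C)^2}dz=e^{s\sigma^2n}\big(\Delta+\sqrt{\pi/s}\big)^n,$$
and take $s=\sigma^{-4/3}\Delta^{-2/3}$.

### D.2 The Opening and the Fallback

**Opening.** The store entropy-codes the nearest point $\bar a\in\Delta\mathbb Z^n$. By (6), this has rate at most $h_a+\log(1/\Delta)+o(1)$. The device computes $\widehat Y=\langle\bar a,x\rangle/\sqrt n-t$, which satisfies $\mathbb E(\widehat Y-Y)^2\le\Delta^2$.

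If $|\widehat Y|\notin[\Delta^{1/4},1/\Delta]$, the device calls the fallback. Otherwise it announces the largest multiple $y$ of $\Delta$ that is at most $|\widehat Y|-3\sqrt\Delta$. This takes $O(\log m)$ bits.

Let $\mathcal E$ be the event that $y$ is announced, $|\widehat Y-Y|\le\sqrt\Delta$, and $\|x\|^2\ge n/2$. By Appendix A, $\Pr(\mathcal E)=1-O(\Delta^{1/4})$. On $\mathcal E$,
$$|Y|-5\sqrt\Delta\le y\le|Y|-2\sqrt\Delta .\tag{8}$$
The density and moment bounds of Appendix A make $\mathbf 1_{\mathcal E}\log|Y|$ uniformly integrable. Any announced $y$ has $|\log y|=O(\log m)$. Therefore
$$\mathbb E[\log y;\ y\text{ announced}]\to L_t.\tag{9}$$

**Fallback.** If $x=0$, the device already knows the answer. Otherwise, in round $j=1,2,\dots$, the store sends $a$ with error uniform in $2^{-j}\sqrt n\,\mathbb B$. It takes for $C$ the ball of twice that radius around the previous estimate, starting from $\bar a$. Each round costs $O(n)$ bits in expectation.

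The device stops and answers when its estimate of $Z/\|x\|$ exceeds
$$\tau_j=2^{-j}\sqrt n\,\rho(k+j+1)$$
in absolute value. By Lemma 2, the estimate is off by more than $\tau_j$ with probability at most $\delta e^{-j-1}$. So the fallback flips with probability at most $\delta/2$.

Let $J$ be the number of rounds. Then
$$\Pr(J>j)\le\Pr(|Z|\le2\tau_j\|x\|,\ x\ne0)+e^{-j}=O\big(2^{-j}\sqrt{m+j}\big),$$
so $\mathbb EJ^2=O(\log^2m)$. By the Cauchy–Schwarz inequality, calling the fallback with probability $O(\Delta^{1/4})$ adds only $o(1)$ to the rate. The device sends one bit per round.

### D.3 The Passive Protocol

**The Cell.** Define $q$ on $(0,1)$ by $q(1/2)=0$ and $q'=1/S$. Let $\xi^*=q(V)$ with $V$ uniform, and write the density of $\xi^*$ as $e^{-\psi}$. Then $\psi(q(u))=-\ln S(u)$, so $h(\xi^*)=-\Lambda$.

Differentiating gives $\psi'(q(u))=Q(u)$ almost everywhere, so $\psi$ is even and convex. By (1), both $\xi^*$ and $\psi(\xi^*)$ have all moments.

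Young's inequality $\xi z\le\psi(\xi)+\psi^*(z)$ is an equality at $(q(u),Q(u))$. Hence $\psi^*(x_1)$ has all moments, and
$$\mathbb E\psi(\xi^*)+\mathbb E\psi^*(x_1)=\int_0^1qQ=\int_0^1q'S=1.\tag{10}$$

Fix $\varepsilon>0$ and put $c^2=2\,\mathbb E(\xi^*)^2$. Let $K$ be the closure of
$$\Big\{\xi:\ \sum_i\psi(\xi_i)\le n(\mathbb E\psi(\xi^*)+\varepsilon),\ \ \|\xi\|\le c\sqrt n\Big\}.$$
The law of large numbers, applied to independent copies of $\xi^*$, gives $|K|\ge\frac12\,2^{-n\Lambda}e^{-\varepsilon n}$ for large $n$. Young's inequality, (10) and Chebyshev's inequality give $\varphi_K(x)\le(1+2\varepsilon)n$ with probability $1-O(1/n)$.

**The Second Stage.** Given $y$, let $u=y/((1+2\varepsilon)\sqrt n)$. The store sends an estimate $\hat a$ with error uniform in $uK$, taking for $C$ the grid cell of $\bar a$. The device computes $\widetilde Y=\langle\hat a,x\rangle/\sqrt n-t$.

If $\varphi_K(x)\le(1+2\varepsilon)n$ and $|\widetilde Y|>y$, the device answers with the sign of $\widetilde Y$. This answer is always correct, because then $|\widetilde Y-Y|\le y$. Otherwise it calls the fallback.

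The error $\hat a-a$ is $u$ times a uniform point of $K$ that is independent of $x$, and $u\le\Delta^3$. So $\widetilde Y-Y$ has second moment $O(\Delta^6)$. By (8), the fallback is called with probability $O(\Delta^{1/4})$.

Since $u/\Delta\to0$, the bound (7) shows that this stage has rate at most
$$\log\Delta+\Lambda+\log(\sqrt n/y)+O(\varepsilon)+o(1).$$
Add the opening, use (9), and let $\varepsilon\to0$ slowly. The total is the rate in Theorem 1. The device sends $O(\log n)$ bits in expectation, so the protocol is passive. ∎

### D.4 The Interactive Protocol

In the opening, the device also sends its own nearest grid point, at rate at most $h_x+\log(1/\Delta)+o(1)$. Given $y$, set
$$\sigma^2=\frac{y}{\sqrt n\,\rho(k+1)}=O(\Delta^3).$$
The parties exchange $\hat a=a+e$ and $\hat x=x+e'$, with $e$ and $e'$ independent and uniform in $\sigma\sqrt n\,\mathbb B$. The store then sends $\langle a,\hat x\rangle$ to within $\Delta$, using $O(\log n)$ bits in expectation.

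The device knows $\hat a$ and $e'$, and
$$\langle a,x\rangle=\langle a,\hat x\rangle-\langle\hat a,e'\rangle+\langle e,e'\rangle .$$
It can therefore compute $\widetilde Y$ with $|\widetilde Y-Y|\le|\langle e,e'\rangle|/\sqrt n+\Delta$. It answers with the sign of $\widetilde Y$ if $|\widetilde Y|>y+\Delta$, and calls the fallback otherwise.

A flip at this stage requires $|\langle e,e'\rangle|>\sigma^2n\,\rho(k+1)$. By Lemma 2, this has probability at most $\delta/2$. Including the fallback, the flip probability is at most $\delta$.

Given $y$, the variable $\langle e,e'\rangle/\sqrt n$ has second moment at most $\sigma^4=O(\Delta^6)$. By (8), the fallback is again called with probability $O(\Delta^{1/4})$.

We have $\sigma/\Delta\to0$ and $\sqrt n\,|\mathbb B|^{1/n}\to\sqrt{2\pi e}$. By (7), the exchange has rate at most
$$2\log\Delta-\log(2\pi e)+\log(\sqrt n\,\rho/y)+o(1).$$
Adding the opening and using (9) gives the rate in Theorem 2. ∎

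## E Proofs of the Corollaries

**Corollary 1.** For part 1, replace the refetch by the protocol of Appendix D.3. The result is flip-free, and the device sends $O(\sqrt n)$ bits in expectation, so (2) applies. Outside an event of probability $o(1)$, every input answered without a refetch therefore has
$$|Y|+n^{-1/8}\ge(1-o(1))\,2^{h_a+\Lambda-b}\sqrt n .$$
The claim follows because the distribution function of $|Y|$ converges uniformly to that of $|G-t|$.

For part 2, $\Delta\|x\|_1/\sqrt n\to y$ in probability, while $\langle\bar a-a,x\rangle/\sqrt n\to0$ in $L^2$. So the test calls for a refetch with probability tending to $\Pr(|G-t|\le y)$.

The self-information of $\bar a_1$ has mean bounded by (6) and variance $O(\log^2n)$. The code thus fits into the stated $bn$ bits with probability $1-o(1)$, and we refetch when it does not.

Finally, integrating the logarithm of (1) gives $1\le\log\mathbb E|x_1|-\Lambda\le1+\log e$. ∎

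**Corollary 2.** The formula is the difference between the rates in Theorems 1 and 2 at $\delta=0$.

Fathi's inequality [20] states that $W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\gamma)+2\,\mathrm{KL}(\nu\|\gamma)$ when $\mu$ is centered. Here $\gamma$ is the standard Gaussian and divergences are in nats. Equality is possible only when both laws are Gaussian.

Apply it to the laws of $\xi^*$ and $x_1$. The monotone coupling is optimal, and by (10) its mixed moment is $1$. Expanding both sides gives $h(\xi^*)+h_x\le\log(2\pi e)$, strictly unless $x_1$ is Gaussian. Since $h(\xi^*)=-\Lambda$, the constant is positive for every non-Gaussian law.

For Gaussian $x_1$, the function $S$ is the normal density composed with $Q$. Then $\Lambda=-h_x=-\frac12\log(2\pi e)$, and the constant is zero. ∎
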